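# Lipschitz dependence on the initial point for the proximal method with an asymptotically quadratic perturbation on geodesic spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask when the limit of the proximal point algorithm with a perturbation $\psi(d)$ and a constant parameter is a locally Lipschitz function of the initial point, for every proper lower semicontinuous convex function having a minimizer. We consider strictly convex $\psi$ for which $\sigma(r)=r\psi''(r)/\psi'(r)-1$ tends to $0$ monotonically as $r\downarrow0$. On the class of admissible complete CAT(1) spaces, the necessary and sufficient condition is $\int_0\sigma(r)^4r^{-3}dr<\infty$. On admissible closed convex subsets of finite-dimensional spheres or Euclidean spaces, it is $\int_0\sigma(r)^2r^{-3/2}dr<\infty$. For the perturbation $d^2+d^q$ with $q>2$, these conditions read $q>5/2$ and $q>9/4$.

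## 1 Introduction

The proximal point algorithm goes back to Martinet [13] and Rockafellar [15], and Bačák [2] extended it to complete CAT(0) spaces. In these spaces the resolvent with the perturbation $d^2$ is nonexpansive [3], so an error in the initial point is never amplified.

On an admissible complete CAT(1) space $X$, Kimura and Kohsaka [11, 12] used the perturbation $\tan d\sin d$; see also [7, 14]. Kajimura and Kimura [10] considered the general resolvent

$$R_\lambda x=\operatorname*{argmin}_{y\in X}\left\{f(y)+\frac1\lambda\varphi(\cos d(y,x))\right\}.$$

For a wide class of $\varphi$, they proved that $R_\lambda$ is quasi-nonexpansive and that the algorithm is $\Delta$-convergent to a minimizer of $f$ if one exists.

Quasi-nonexpansiveness compares an orbit with a minimizer, but it does not compare two orbits. We therefore ask: *for which $\varphi$ is the limit mapping*

$$Px=\Delta\text{-}\lim_{n\to\infty}R_\lambda^nx$$

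*locally Lipschitz, whatever $f$ may be?*

Put $\psi(r)=\varphi(\cos r)$ and

$$\sigma(r)=\frac{r\psi''(r)}{\psi'(r)}-1,$$

which vanishes for the squared distance. We assume that $\psi$ is strictly convex and that $\sigma(r)$ tends to $0$ monotonically as $r\downarrow0$; the precise hypotheses are in Section 3. The answer then depends on the class of spaces.

- The mapping $P$ is always locally Lipschitz on admissible complete CAT(1) spaces if and only if
$$\int_0\frac{\sigma(r)^4}{r^3}\,dr<\infty.\tag{1.1}$$
- It is always locally Lipschitz on admissible closed convex subsets of a sphere or Euclidean space of finite dimension at least two if and only if
$$\int_0\frac{\sigma(r)^2}{r^{3/2}}\,dr<\infty.\tag{1.2}$$

The perturbations $\tan d\sin d$, $-\log\cos d$ and $1-\cos d$ have $\sigma(r)=O(r^2)$ and satisfy both conditions. The gap between the conditions is not caused by positive curvature, since the counterexample for (1.1) is a compact CAT(0) space.

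Amplification of initial errors in convex minimization was found for the accelerated gradient method by Attia and Koren [1], and for mirror descent by Vansover-Hager, Schliserman, Schlisselberg and Koren [17]. We know of no earlier criterion of the above type. Our proofs use the resolvent inequality of [10], energy estimates in the manner of Güler [9], and the length bound of [6]. The examples use the standard device of interpolating data by a maximum of supporting functions; see [16]. The long orbits in a small set in Theorem 5.3 are in the spirit of Baillon's example [4].

In this paper, we prove the sufficiency of (1.1) and (1.2) in Section 4, with constants independent of $f$ and $\lambda$. We prove their necessity in Section 5.

## 2 Preliminaries

We refer to [5] for CAT($\kappa$) spaces. A CAT(1) space is admissible if all its distances are less than $\pi/2$. Let $X$ be an admissible complete CAT(1) space. Each function $d(\cdot,x)$ is convex, and hence so is each open ball $U(x,\rho)$. The midpoint of two distinct points equidistant from $x$ is strictly nearer to $x$.

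A sequence $\{x_n\}$ is $\Delta$-convergent to $x$ if, for every subsequence, $x$ is the unique minimizer of $\limsup_id(\cdot,x_{n_i})$. We use the following facts; see [8, 11] and [10, Section 2].

- A sequence in a ball of radius less than $\pi/2$ has a $\Delta$-convergent subsequence.
- Such a sequence is $\Delta$-convergent if $\{d(x_n,z)\}$ converges for every subsequential $\Delta$-limit $z$.
- A proper lower semicontinuous convex function is lower semicontinuous along $\Delta$-convergent sequences.

**Lemma 2.1** ([5, II.1.11]). *For any four points of $X$ in cyclic order, there is a quadrilateral in $\mathbb S^2$ with the same side lengths whose diagonals are at least as long as the original ones.*

**Lemma 2.2** ([6]). *Let $\{z_j\}$ be a bounded sequence in $\mathbb R^m$ such that $|z_j-z_k|\leqq|z_i-z_k|$ whenever $i\leqq j\leqq k$. Then $\sum_j|z_{j+1}-z_j|\leqq C_m\operatorname{diam}\{z_j\}$, where $C_m$ depends only on $m$.*

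In Section 5 we also need three facts from [5].

- A disc glued from finitely many Euclidean polygons is CAT(0) if the total angle at each interior vertex is at least $2\pi$.
- A closed, connected, locally convex subset of a complete CAT(0) space is convex.
- On a Euclidean cone with apex $x$ and total angle at least $2\pi$, the Busemann function $b_e(z)=-d(x,z)\cos\angle_x(z,e)$ of a direction $e$ is convex and 1-Lipschitz. Here $\angle_x\in[0,\pi]$ is the Alexandrov angle.

For a mapping $T$, put $\operatorname{Lip}T(x)=\limsup_{y\to x}d(Tx,Ty)/d(x,y)$. This quantity is submultiplicative under composition. If it is at most $K$ throughout a convex set, then $T$ is $K$-Lipschitz there.

The symbol $\mathbb M$ denotes a real Hilbert space or its unit sphere, and we write $\mathbb M^m$ if its dimension is $m<\infty$. Along a segment or a polygon in $\mathbb M$, tangent spaces are identified by parallel transport. We write $\log_x$ for the local inverse of $\exp_x$.

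## 3 Properties of a resolvent and its orbits

From now on, $X$ is an admissible complete CAT(1) space, and $f\colon X\to\,]-\infty,\infty]$ is a proper lower semicontinuous convex function with a minimizer $p$. The function $\psi(r)=\varphi(\cos r)$ is assumed to satisfy the following conditions:

- $\psi$ is $C^1$ on $[0,\pi/2[$ and $\psi(0)=\psi'(0)=0$;
- $\psi$ is $C^2$ on $]0,\pi/2[$ and $\psi''>0$ there;
- $\sigma$ is monotone near $0$, and $\sigma(r)\to0=:\sigma(0)$ as $r\downarrow0$.

Fix a power of two $r_*\leqq1/4$ such that, on $[0,r_*]$, the function $\sigma$ is monotone and $|\sigma|\leqq1/10$. On this interval $\sigma$ does not change sign, $|\sigma|$ is nondecreasing, and

$$0.9\log\frac r{s}\leqq\log\frac{\psi'(r)}{\psi'(s)}\leqq1.1\log\frac r{s}\qquad(0<s\leqq r\leqq r_*).\tag{3.1}$$

Fix also $\rho\in\,]0,\pi/2[$. Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $\psi$ and $\rho$. Replacing $f$ by $\lambda f$, we take $\lambda=1$ and write $R=R_1$.

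The mapping $R$ is well defined. Indeed, $f+\psi(d(\cdot,x))$ is convex and lower semicontinuous, and only points within distance $d(x,p)$ of $x$ compete for its infimum. Hence it has a minimizer, which is unique by the strict convexity of $\psi(d(\cdot,x))$. Since $\psi'(0)=0$, the fixed points of $R$ are exactly the minimizers of $f$.

Let $r=d(x,Rx)$, and let $\tilde\angle$ denote the spherical comparison angle. The first inequality of [10, Theorem 3.1] can be written as

$$f(z)\geqq f(Rx)+\psi'(r)\,d(Rx,z)\cos\tilde\angle_{Rx}(x,z)\qquad(z\in X).\tag{3.2}$$

For $r>0$, its proof uses only that $\varphi$ is decreasing and differentiable at $\cos r$. If $r=0$ or $z=Rx$, the last term is read as $0$ and the inequality is clear. In particular,

$$\cos d(x,z)\leqq\cos r\cos d(Rx,z)\quad\text{whenever }f(z)\leqq f(Rx).\tag{3.3}$$

**Lemma 3.1.** *Let $x_0\in U(p,\rho)$, $x_j=R^jx_0$, $r_j=d(x_{j-1},x_j)$ and $g_j=\psi'(r_j)$. Then $\{x_j\}$ stays in $U(p,\rho)$ and is $\Delta$-convergent to a minimizer $Px_0$. Moreover, $\rho>r_1\geqq r_2\geqq\cdots$, $\sum_jr_j^2\leqq C$, and*

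$$g_b(r_{a+1}+\dots+r_b)\leqq g_a\,d(x_a,x_b)\qquad(1\leqq a<b).\tag{3.4}$$

*If (1.1) or (1.2) holds, then the number $N_k$ of indices $j$ with $2^{-k-1}<r_j\leqq2^{-k}$ satisfies*

$$\sum_k4^{-k}N_k^2\leqq C.\tag{3.5}$$

*Proof.* Put $c_j=\cos d(x_j,p)$ and $f_j=f(x_j)-f(p)$. By (3.3), $c_{j-1}\leqq c_j\cos r_j$. Thus $x_j\in U(p,\rho)$ and $\prod_j\cos r_j>\cos\rho$, which gives $r_1<\rho$ and $\sum_jr_j^2\leqq C$.

By (3.2), $f_j\leqq\rho g_j\to0$. Hence every subsequential $\Delta$-limit $z$ is a minimizer, and $d(x_j,z)$ is nonincreasing by (3.3). This gives the $\Delta$-convergence, as in [10].

Inequality (3.2) also yields $f_{j-1}-f_j\geqq g_jr_j$ and $f_a-f_b\leqq g_ad(x_a,x_b)$. These imply (3.4), and the case $b=a+1$ shows that $\{r_j\}$ is nonincreasing.

Either integral condition implies $\sigma(r)=O(r^{1/4})$, by integration over $[r,2r]$. Since $(\log(\psi'(r)/r))'=\sigma(r)/r$, we get $cr\leqq\psi'(r)\leqq Cr$ on $[0,\rho]$. Now (3.2) with $z=p$ and the spherical law of cosines give $f_j\leqq C(c_j-c_{j-1})$. Therefore

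$$\sum_j(j-1)g_jr_j\leqq\sum_{j\geqq1}f_j\leqq C,$$

and so $\sum_jjr_j^2\leqq C$. A sum of $N_k$ distinct positive integers is at least $N_k^2/2$, and (3.5) follows. □

Let $x,x'\in\mathbb M$ with $0<r=d(x,x')\leqq\rho$, and let $e$ be the unit direction of the segment from $x$ to $x'$. The gradient of $\psi(d(x,\cdot))$ at $x'$ is $G(x,x')=\psi'(r)e$. We use the same notation for all distances less than $\pi/2$, with $G(x,x)=0$. Define

$$B_{r,e}(v,w)=\langle v,w\rangle+\sigma(r)\langle v,e\rangle\langle w,e\rangle,$$

$$Q(x,x';y,y')=\langle G(x,x'),\log_{x'}y'\rangle+\langle G(y,y'),\log_{y'}x'\rangle.$$

**Lemma 3.2.** *Fix $x,x'$ as above, and let $y=\exp_xv$ and $y'=\exp_{x'}w$. As $(v,w)\to0$,*

$$Q=\psi''(r)\langle v-w,e\rangle\langle w,e\rangle+\frac{\psi'(r)}{\sin r}\langle v^\perp-(\cos r)w^\perp,w^\perp\rangle+o(|v|^2+|w|^2),\tag{3.6}$$

*where $\perp$ denotes the component orthogonal to $e$. In the flat case, $\sin r$ and $\cos r$ are replaced by $r$ and $1$. Consequently,*

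$$\left|\frac{r}{\psi'(r)}Q-B_{r,e}(v-w,w)\right|\leqq(Cr^2+o(1))(|v|^2+|w|^2),\tag{3.7}$$

*with $C=0$ in the flat case.*

*Proof.* The field $G$ is $C^1$ near $(x,x')$, so $Q=-\langle DG(v,w),w\rangle+o(|v|^2+|w|^2)$. The normal part of the Jacobi field with end values $v,w$ is $(\sin(r-t)v^\perp+\sin t\,w^\perp)/\sin r$. Differentiating it at $t=r$, we obtain

$$DG(v,w)=\psi''(r)\langle w-v,e\rangle e+\frac{\psi'(r)}{\sin r}\big((\cos r)w^\perp-v^\perp\big).$$

This gives (3.6), and (3.7) follows. The flat case is the same. □

**Lemma 3.3.** *Let $x\in U(p,\rho)$ and $r=d(x,Rx)$. Then*

$$\operatorname{Lip}R(x)\leqq1+C(\sigma(r)^2+r^2).\tag{3.8}$$

*Suppose further that $X$ is a convex subset of $\mathbb M$ and $r>0$, and let $e$ be the direction from $x$ to $Rx$. For all $y\in X$ sufficiently near $x$, the vectors $v=\log_xy$ and $w=\log_{Rx}Ry$ satisfy*

$$\bar B(w,w)\leqq\big(1+C\|B_{r,e}-\bar B\|^2+Cr^2\big)\bar B(v,v)\tag{3.9}$$

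*for every symmetric bilinear form $\bar B$ with $|u|^2/2\leqq\bar B(u,u)\leqq2|u|^2$.*

*Proof.* If $r=0$, then (3.8) follows from (3.3). Let $r>0$. Apply Lemma 2.1 to $x,Rx,Ry,y$ to get $\bar x,\bar x',\bar y',\bar y\in\mathbb S^2$. We may keep $\bar x,\bar x'$ fixed as $y$ varies. Add (3.2) for $x$ with $z=Ry$ to (3.2) for $y$ with $z=Rx$. Since longer diagonals give larger angles, we obtain $Q(\bar x,\bar x';\bar y,\bar y')\geqq0$.

Let $y\to x$. A cluster point $z$ of $\bar y'$ satisfies $d(\bar x,z)\leqq\rho$ and $Q(\bar x,\bar x';\bar x,z)\geqq0$. The strict convexity of $\psi(d(\bar x,\cdot))$ forces $z=\bar x'$. Hence $Ry\to Rx$.

If $X\subset\mathbb M$, then (3.2) holds with the Riemannian angle; in the flat case it is the usual subgradient inequality. Thus $Q(x,Rx;y,Ry)\geqq0$ as well.

For either quadruple, (3.6) gives

$$0\leqq C|v||w|-c|w|^2+o(|v|^2+|w|^2).$$

So $|w|\leqq C|v|$ for $y$ near $x$, and then $B_{r,e}(v-w,w)\geqq-Cr^2|v|^2$ by (3.7). Writing $\beta=\|B_{r,e}-\bar B\|$, we get

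$$\begin{aligned}\bar B(v,v)-\bar B(w,w)&=\bar B(v-w,v-w)+2\bar B(v-w,w)\\&\geqq\tfrac12|v-w|^2-2\beta|v-w||w|-Cr^2|v|^2\\&\geqq-C(\beta^2+r^2)|v|^2.\end{aligned}$$

This is (3.9). Taking the quadruple in $\mathbb S^2$ and $\bar B=\langle\cdot,\cdot\rangle$, we obtain (3.8). □

**Lemma 3.4.** *If all the mappings $R^n$ are $K$-Lipschitz on $U(p,\rho)$, then $P$ is $CK$-Lipschitz there.*

*Proof.* Put $\rho'=(\rho+\pi/2)/2$. By subdividing a segment, it suffices to consider $x,y\in U(p,\rho)$ with $Kd(x,y)<\rho'-\rho$. Since

$$\limsup_nd(R^nx,Px)\leqq\limsup_nd(R^nx,p)<\rho,$$

both $R^nx$ and $R^ny$ eventually lie in $U(Px,\rho')$.

The metric projection $\Pi$ onto the segment $[Px,Py]$ is the resolvent of its indicator function. By (3.8), it is $C$-Lipschitz on $U(Px,\rho')$. If $\Pi R^{n_i}x\to z$, then

$$\limsup_id(R^{n_i}x,z)\leqq\limsup_id(R^{n_i}x,Px),$$

and so $z=Px$. By compactness of the segment, $\Pi R^nx\to Px$, and likewise $\Pi R^ny\to Py$. Hence $d(Px,Py)\leqq CKd(x,y)$. □

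## 4 Lipschitz continuity of the limit mapping

In this section, we show that the two integral conditions are sufficient.

**Theorem 4.1.** *Suppose that (1.1) holds. Then $P$ and all the mappings $R^n$ are Lipschitz on $U(p,\rho)$, with a constant depending only on $\psi$ and $\rho$.*

*Proof.* At most $C$ steps of an orbit are longer than $r_*$. For the others, (3.5), (1.1) and the monotonicity of $|\sigma|$ give

$$\sum_{r_j\leqq r_*}\sigma(r_j)^2\leqq\sum_kN_k\sigma(2^{-k})^2\leqq\Big(\sum_k4^{-k}N_k^2\Big)^{1/2}\Big(\sum_k4^k\sigma(2^{-k})^4\Big)^{1/2}\leqq C,$$

where $k$ ranges over $2^{-k}\leqq r_*$. Multiplying (3.8) along the orbit, we obtain $\operatorname{Lip}R^n\leqq C$ on $U(p,\rho)$. Lemma 3.4 completes the proof. □

In $\mathbb M$, the directions of many consecutive steps stay close to a single vector. This allows us to use one norm for a whole block of steps.

**Theorem 4.2.** *Let $X$ be an admissible closed convex subset of $\mathbb M^m$, and suppose that (1.2) holds. Then $P$ and all the mappings $R^n$ are Lipschitz on $U(p,\rho)$, with a constant depending only on $\psi$, $\rho$ and $m$. If $\sigma(r)=O(r^\alpha)$ for some $\alpha>1/4$, then the constant is independent of $m$, and the conclusion also holds in infinite dimension.*

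*Proof.* It suffices to bound $\operatorname{Lip}R^n(x_0)$ for $x_0\in U(p,\rho)$. We use the notation of Lemma 3.1. By (3.8), we may assume that $r_n>0$. Let $e_j$ be the direction of the $j$th step and put $B_j=B_{r_j,e_j}$. Take $y$ so near $x_0$ that (3.9) applies at each of the $n$ steps to the vectors $v_j=\log_{x_j}R^jy$.

Fix $t=2^{-k}\leqq r_*$, and put

$$J=\{j\leqq n\mid t/2<r_j\leqq t\},\qquad L_k=\sum_{j\in J}r_j,\qquad s_k=|\sigma(t)|,\qquad M=\lceil t^{-1/2}\rceil.$$

The set $J$ is an interval, and $L_k\leqq C$ by (3.5). Set aside its first index. Divide the rest into consecutive blocks $I_1,\dots,I_N$ of $M$ indices and a remainder of fewer than $M$ indices. Then $N\leqq2L_kt^{-1/2}$.

Let $I=\{a+1,\dots,b\}$ be a block or the union of two adjacent blocks. Put

$$L_I=\sum_{j\in I}r_j,\qquad\delta_I=\log(g_a/g_b)+L_I.$$

The quantity $\delta_I$ is additive, and $\sum_i\delta_{I_i}\leqq C$ by (3.1). On the sphere, parallel transport along a path of length $u$ moves a unit vector by at most $u$ in the ambient space, and a chord subtending an arc $u$ has length at least $u-u^2/2$. Hence, in both geometries, (3.4) gives

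$$\Big|\sum_{j\in I}r_je_j\Big|\geqq d(x_a,x_b)-L_I^2\geqq L_I(1-\delta_I).$$

Let $\bar e_I$ be a unit vector in the direction of this sum, chosen arbitrarily if the sum is zero. Then $\sum_{j\in I}r_j|e_j-\bar e_I|^2\leqq2L_I\delta_I$, and so

$$\sum_{j\in I}|e_j-\bar e_I|^2\leqq CM\delta_I.\tag{4.1}$$

Applying (4.1) to $I_i$, to $I_{i+1}$ and to their union, we get

$$|\bar e_{I_i}-\bar e_{I_{i+1}}|^2\leqq C(\delta_{I_i}+\delta_{I_{i+1}}).\tag{4.2}$$

On $I_i$ we use (3.9) with $\bar B_i=B_{r_b,\bar e_{I_i}}$, where $b$ is the last index of $I_i$. At the other indices of $J$, of which there are at most $M$, we use the standard inner product. The total variation of $\sigma(r_j)$ on $J$ is at most $s_k$. Thus (4.1) shows that the squared deviations $\|B_j-\bar B\|^2$ sum to at most $CMs_k^2$ over $J$.

By (4.2), the changes of norm, including those from and to the standard norm, contribute a factor whose logarithm is at most

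$$Cs_k\Big(1+\sum_i\delta_{I_i}^{1/2}\Big)\leqq Cs_k(1+\sqrt N).$$

The steps longer than $r_*$ contribute a bounded factor, and $\sum_jr_j^2\leqq C$. Therefore

$$|v_n|\leqq|v_0|\exp\Big(C+C\sum_k\big(2^{k/2}s_k^2+s_k+2^{k/4}s_kL_k^{1/2}\big)\Big).\tag{4.3}$$

If $\sigma(r)=O(r^\alpha)$ with $\alpha>1/4$, this sum is bounded because $L_k\leqq C$.

Under (1.2), we have $\sum_k2^{k/2}s_k^2\leqq C$ and hence $\sum_ks_k\leqq C$. By (3.3), the orbit satisfies the hypothesis of Lemma 2.2 in the ambient Euclidean space, since chordal distance increases with spherical distance. Thus $\sum_kL_k$ is bounded in terms of $m$, and the Cauchy–Schwarz inequality bounds the remaining term of (4.3). □

## 5 Necessity of the integral conditions

In this section, we construct pairs of orbits that drift apart. We first record an elementary fact. If $u\geqq0$ is nondecreasing and $b>0$, then

$$\int_0u(r)r^{-b}\frac{dr}r=\infty\quad\Longrightarrow\quad\int_0\min\{1,u(r)r^{-b}\}\frac{dr}r=\infty.\tag{5.1}$$

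Indeed, if $u(t)t^{-b}>1$ for arbitrarily small $t$, then the minimum is at least $2^{-b}$ on each corresponding interval $[t,2t]$.

Consider a polygon $x_0,\dots,x_n$ in $\mathbb M^2$ with edge lengths $r_*\geqq r_1\geqq\dots\geqq r_n>0$ and edge directions $e_1,\dots,e_n$. Let $\theta_j$ be its signed turning angle at $x_j$, and set $e_0=e_1$ and $\theta_0=0$. We write $g_j=\psi'(r_j)$, $\sigma_j=\sigma(r_j)$ and $B_j=B_{r_j,e_j}$.

**Lemma 5.1.** *Let $\varepsilon_1,\dots,\varepsilon_n\in\,]0,1]$ and $\alpha_0,\dots,\alpha_n\in\mathbb R$, and put $\omega_j=\alpha_j-\alpha_{j-1}+\theta_{j-1}$. Suppose that $|\theta_j|\leqq1/4$ and $|\omega_j|\leqq1/2$ for all $j$, and that*

$$\sigma_j\theta_j\sin2\alpha_j=|\sigma_j\theta_j|$$

*for all but at most four indices $j\in\{1,\dots,n-1\}$. Then there are nonzero vectors $v_j$ at $x_j$, making the signed angle $\alpha_j$ with $e_j$, such that*

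$$|v_{j-1}|\leqq4|v_j|,\qquad B_j(v_{j-1}-v_j,v_j)=\varepsilon_jB_j(v_j,v_j),\tag{5.2}$$

$$\log\frac{|v_n|}{|v_0|}\geqq c\sum_{j=1}^{n-1}|\sigma_j\theta_j|-C\sum_{j=1}^n(\omega_j^2+\varepsilon_j)-C,\tag{5.3}$$

*where $c$ and $C$ are absolute constants.*

*Proof.* Let $\|\cdot\|_j$ be the norm of $B_j$. The prescribed directions of $v_{j-1}$ and $v_j$ make the angle $\omega_j$, so their $B_j$-angle $\omega_j'$ is at most $2|\omega_j|$. Define the lengths recursively by

$$\|v_j\|_j=\frac{\cos\omega'_j}{1+\varepsilon_j}\|v_{j-1}\|_j.$$

Then (5.2) holds, and

$$\log\frac{\|v_n\|_n}{\|v_0\|_1}=\sum_{j=1}^n\log\frac{\cos\omega_j'}{1+\varepsilon_j}+\frac12\sum_{j=1}^{n-1}\log\frac{1+\sigma_{j+1}\cos^2(\alpha_j-\theta_j)}{1+\sigma_j\cos^2\alpha_j}.$$

Since $\sigma$ is monotone, replacing $\sigma_{j+1}$ by $\sigma_j$ changes the last sum by a bounded amount. Moreover,

$$\sigma_j\big(\cos^2(\alpha_j-\theta_j)-\cos^2\alpha_j\big)=\sigma_j\sin\theta_j\sin(2\alpha_j-\theta_j).$$

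With at most four exceptions, this equals $|\sigma_j\sin\theta_j|\cos\theta_j$. Inequality (5.3) follows. □

**Theorem 5.2.** *Suppose that (1.2) fails, and let $D$ be a closed disc of radius $1/4$ in $\mathbb M^2$. Then there is a 1-Lipschitz convex function on $D$ having a minimizer in no neighborhood of which $P$ is Lipschitz.*

*Proof.* **Step 1: a zigzag polygon.** Take $A\geqq1$ large, and then $r_1$ sufficiently small in terms of $A$. The edge lengths are determined by

$$g_{j+1}=g_j\exp(-6r_j-\theta_j^2).\tag{5.4}$$

The polygon consists of cycles. A cycle whose first edge has length $t$ has $2M$ edges, where $M=\lceil t^{-1/2}\rceil$. It turns by $\theta$ after its $M$th edge and by $-\theta$ after its last edge, where

$$\theta=\frac{A\sqrt t}{\max\{|\sigma(t)|,t^{1/3}\}}\leqq At^{1/6}.$$

All other turning angles are zero. Since the turns cancel in pairs,

$$(\theta_i+\dots+\theta_{k-1})^2\leqq\theta_i^2+\dots+\theta_{k-1}^2\qquad(i<k).\tag{5.5}$$

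A cycle has length at most $4\sqrt t$. If the next cycle starts with an edge of length $t'$, then (3.1) shows that $t'\geqq t/2$ and that $\log(t/t')$ is comparable to $\sqrt t+\theta^2$.

If the cycles are continued indefinitely, then $\sum\sqrt t=\infty$. Otherwise $t\to0$, and

$$\int_0^{r_1}\min\Big\{1,\frac{\sigma(r)^2}{\sqrt r}\Big\}\frac{dr}r\leqq C\sum\min\Big\{1,\frac{\sigma(t)^2}{\sqrt t}\Big\}(\sqrt t+\theta^2)\leqq C(1+A^2)\sum\sqrt t<\infty,$$

which contradicts (5.1). We can therefore stop when $S=\sum\sqrt t$ lies in $[A^{-1/2},2A^{-1/2}]$. We then append four collinear edges.

Let $\varsigma\in\{1,-1\}$ be the sign of $\sigma$ on $]0,r_*]$. Put $\alpha_j=\varsigma\pi/4$ at the positive turns, and $\alpha_j=-\varsigma\pi/4$ at the negative turns and at $j=0$. Put $\alpha_n=-\varsigma\pi/2$. Between these indices take equal values of $\omega_j$. Each cycle then contributes at most $C\sqrt t$ to $\sum\omega_j^2$. Apply Lemma 5.1 with $\varepsilon_j=4r_j$.

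The cycles with $|\sigma(t)|<t^{1/3}$ satisfy $\log(t/t')\geqq ct^{1/3}$. Their contribution to $S$ is therefore at most $C\sum t^{1/6}\log(t/t')\leqq Cr_1^{1/6}$. In every other cycle, $|\sigma(t)|\theta=A\sqrt t$. By monotonicity, replacing $\sigma(t)$ by its value at the first turn of each cycle causes a bounded total error. Hence

$$\log\frac{|v_n|}{|v_0|}\geqq cA(S-Cr_1^{1/6})-C\geqq c\sqrt A-C.$$

Thus $|v_n|/|v_0|$ can be made arbitrarily large, while the length of the polygon and all the sums $|\theta_i+\dots+\theta_k|$ are arbitrarily small.

**Step 2: two orbits.** For $x\in D$ and a unit vector $e$ at $x$, put

$$H_{x,e}=d(\cdot,\exp_xe)-1.$$

On $D$ this distance lies in $[1/2,3/2]$. Hence $H_{x,e}$ is smooth, convex and 1-Lipschitz there, with Hessian at most $2$. At $x$ it has value $0$ and gradient $-e$.

Place the polygon in the interior of $D$. For $1\leqq j\leqq n$, define

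$$f_n=0,\qquad f_{j-1}=f_j+g_jr_j(1+r_j),\qquad h_j=f_j+g_jH_{x_j,e_j}.$$

We claim that

$$h_i(x_k)<f_k\qquad(i\ne k).\tag{5.6}$$

For $k<i$, this holds because $h_i$ is $g_i$-Lipschitz and $\{g_j\}$ decreases. For $k>i$, put $\Theta=\theta_i+\dots+\theta_{k-1}$ and $L=r_i+\dots+r_{k-1}$. By the Hessian bound, (5.4) and (5.5), the function $h_i$ decreases along the $k$th edge at a rate of at least

$$g_i(1-\Theta^2/2-2L)\geqq g_ie^{-\Theta^2-4L}\geqq g_ke^{2L}>g_k(1+r_k).$$

Summing over the edges proves (5.6).

For small $\delta>0$, put $y_j=\exp_{x_j}(\delta v_j)$ for $j<n$. Since $v_n\perp e_n$, we can choose $y_n$ with $h_n(y_n)=0$ and $\log_{x_n}y_n=\delta v_n+O(\delta^2)$. Write $G(y_{j-1},y_j)=g_j'e_j'$ with $g_j'>0$ and $|e_j'|=1$, and put

$$h_j'=h_j(y_j)+g_j'H_{y_j,e_j'}.$$

By (3.7) and (5.2), we have $Q_j:=Q(x_{j-1},x_j;y_{j-1},y_j)\geqq3g_j\delta^2|v_j|^2$ when $r_1$ and then $\delta$ are small. The Hessian bound gives

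$$h_j'(x_j)-f_j\leqq-Q_j+(g_j+g_j')d(x_j,y_j)^2<0.$$

Let $f=\max\{0,h_1,h_1',\dots,h_n,h_n'\}$. By the last inequality, (5.6) and continuity, for small $\delta$ we have

$$f(x_j)=h_j(x_j),\qquad f(y_j)=h_j'(y_j),\qquad f(x_n)=f(y_n)=0.$$

The convex function $h_j+\psi(d(\cdot,x_{j-1}))$ has zero gradient at $x_j$, so $Rx_{j-1}=x_j$. In the same way, $Ry_{j-1}=y_j$. Thus $Px_0=x_n$ and $Py_0=y_n$, and

$$\frac{d(Px_0,Py_0)}{d(x_0,y_0)}\to\frac{|v_n|}{|v_0|}\qquad(\delta\downarrow0).$$

Note also that $f_j/g_j$ is at most twice the length of the polygon. By the last sentence of Step 1, all the functions $h_j/g_j$ and $h_j'/g_j$ can therefore be made uniformly as close to $H_{x_n,e_n}$ as we wish.

**Step 3: a single function.** On the circle of radius $1/8$ concentric with $D$, take distinct points $p_k$ converging to a point $p$ different from all of them. Let $\nu_k$ be the inward unit normal at $p_k$, and put $H_k=H_{p_k,\nu_k}$. By the triangle inequality, $H_k$ is negative on this circle except at $p_k$. Hence

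$$\eta_k=\tfrac12\inf_{l\ne k}|H_k(p_l)|>0,$$

and $\eta_k\to0$. Since $H_k(p_l)=H_l(p_k)$, we have $H_k\leqq-\eta_k$ on $U(p_l,\eta_l)$ for $l\ne k$.

Carry out Step 2 with $x_n=p_k$ and $e_n=\nu_k$. We obtain a function $f^{(k)}$ that vanishes on $U(p_l,\eta_l)$ for all $l\ne k$, and two of its orbits in $U(p_k,\eta_k)$ whose distance is amplified by a factor of at least $k$. The function $\sup_kf^{(k)}$ is convex and 1-Lipschitz, attains its minimum $0$ at $p$, and has all these orbits. □

In the plane, the turns had to cancel. In a CAT(0) space, we can let the polygon turn to the same side at every step.

**Theorem 5.3.** *Suppose that (1.1) fails. Then there are a compact CAT(0) space of diameter less than $1$ and a 1-Lipschitz convex function on it having a minimizer in no neighborhood of which $P$ is Lipschitz.*

*Proof.* **Step 1: the edge lengths.** Put $\tau(r)=\min\{|\sigma(r)|,\sqrt r\}$. By (5.1), the sequence $w_k=2^k\tau(2^{-k})^2$, indexed by $2^{-k}<r_*$, is not square summable. Choose a square summable sequence $u_k\geqq0$ with $\sum_ku_kw_k=\infty$, and define

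$$\ell(r)=\sum_ku_k\exp\big(-|\log(2^kr)|/64\big).$$

Then $\log\ell$ is $1/64$-Lipschitz in $\log r$. Hence $\ell(r)\geqq cr^{1/64}$ near $0$. Also $\ell(r)\to0$ as $r\downarrow0$, and

$$\int_0\ell(r)^2\frac{dr}r<\infty,\qquad\int_0\frac{\ell(r)\tau(r)^2}{r^2}\,dr=\infty.$$

The first relation follows from Young's convolution inequality. The second holds because $\ell\geqq cu_k$ on $[2^{-k},2^{1-k}]$.

Fix $\eta\in\,]0,1/10[$, and let $r_1$ be sufficiently small in terms of $\eta$. With $\ell_j=\ell(r_j)$, define the lengths by

$$g_{j+1}=g_j(1-r_j/\ell_j).$$

By (3.1), $r_j/(2\ell_j)\leqq\log(r_j/r_{j+1})\leqq2r_j/\ell_j$. It follows that $r_j\to0$ and $|\ell_{j+1}-\ell_j|\leqq r_j/8$. Comparing sums with the two integrals, we obtain

$$\sum_j\ell_jr_j\leqq\frac{\eta^2}{32},\qquad\sum_j\tau(r_j)^2=\infty.\tag{5.7}$$

We may also assume that $\sqrt{r_j}\leqq\ell_{j+1}$ and $r_j\leqq\ell_j\leqq\eta/100$ for all $j$.

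Put

$$\theta_j=c_1\tau(r_j)+9r_j/\eta\leqq\sqrt{r_j},$$

where $c_1\in\,]0,1/2]$ is a small absolute constant. Consider the polygon in $\mathbb R^2$ with these lengths and left turns $\theta_j$. Take $\alpha_j=-3\pi/4$ if $\sigma\geqq0$ near $0$, and $\alpha_j=-\pi/4$ otherwise, except that in the last four steps $\alpha_j$ moves uniformly to $\alpha_n=-\pi/2$. For small $c_1$, Lemma 5.1 with $\varepsilon_j=1/n$ gives

$$\log\frac{|v_n|}{|v_0|}\geqq c\sum_{j<n}\tau(r_j)^2-C.$$

Fix $n$ such that $|v_n|/|v_0|\geqq1/\eta$, and put $v_{n+1}=v_n$.

**Step 2: a fan.** We build a space $Y$ by gluing Euclidean triangles $T_j$ with vertices $p,x_{j-1},x_j$, for $1\leqq j\leqq n+1$, along the sides $[p,x_j]$. Write $\rho_j=d(p,x_j)$. We prescribe $\rho_0=\eta$ and, within $T_j$,

$$|x_j-x_{j-1}|=r_j,\qquad\langle p-x_{j-1},x_j-x_{j-1}\rangle=8\ell_jr_j.$$

Then $\rho_j^2=\rho_{j-1}^2-16\ell_jr_j+r_j^2$, so $\eta/2\leqq\rho_j\leqq\eta$ by (5.7). For $1\leqq j\leqq n$, the angle of $Y$ at $x_j$ is $\pi-\beta_j$, where

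$$\beta_j=\arccos\frac{8\ell_j-r_j}{\rho_j}-\chi_j,\qquad\chi_j=\arccos\frac{8\ell_{j+1}}{\rho_j}.$$

Since $|\ell_{j+1}-\ell_j|\leqq r_j/8$, we have $0\leqq\beta_j\leqq8r_j/\eta<\theta_j$.

Put $\gamma_j=g_j(1+r_j)$, $F_{n+1}=0$ and $F_{j-1}=F_j+\gamma_jr_j$. Since

$$g_j\ell_j-g_{j+1}\ell_{j+1}\geqq\tfrac78g_jr_j\geqq\tfrac12\gamma_jr_j,$$

we have $F_{j-1}\leqq2g_j\ell_j$. Let $F$ be affine on each triangle, with $F(p)=0$ and $F(x_j)=F_j$.

The height of $T_j$ over $[x_{j-1},x_j]$ is at least $\eta/4$. The inward normal derivative of $F$ on this edge is $8\ell_j\gamma_j-F_{j-1}$ divided by the height, so it lies in $[0,\gamma_j]$. Hence the affine extension of $F|_{T_j}$ decreases along $[x_j,x_{j+1}]$ at a rate of at least

$$\gamma_j(\cos\beta_j-\sin\beta_j)\geqq\gamma_j(1-2\beta_j)\geqq\gamma_j(1-r_j/\ell_j)\geqq\gamma_{j+1}.$$

Thus $F$ is convex on each $T_j\cup T_{j+1}$. It is also convex along geodesics through $p$, because $F\geqq0=F(p)$. So $F$ is convex on $Y$, and it is 1-Lipschitz for small $r_1$.

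**Step 3: a collar.** In the planar polygon of Step 1, put $y_j=x_j+\delta v_j$. For small $\delta>0$, the quadrilateral $S_j=x_{j-1}x_jy_jy_{j-1}$ is convex and lies to the right of the $j$th edge. Take disjoint copies of $S_1,\dots,S_{n+1}$. Glue consecutive ones along $[x_j,y_j]$, and glue $S_j$ to $T_j$ along $[x_{j-1},x_j]$.

The result is a disc $X_\eta\subset U(p,2\eta)$. Its interior vertices are $x_1,\dots,x_n$, with total angles $(\pi+\theta_j)+(\pi-\beta_j)>2\pi$. Hence $X_\eta$ is CAT(0). The subset $Y$ is locally convex and therefore convex. The formula

$$F(z)=\min_{y\in Y}\{F(y)+d(y,z)\}$$

extends $F$ to a convex 1-Lipschitz function on $X_\eta$.

**Step 4: two orbits.** Fix $s>0$, independent of small $\delta$, so small that the closed balls $V_j$ of radius $s$ about $x_j$, $1\leqq j\leqq n$, are disjoint and each meets only the four cells at its center. The angle at $y_j$ tends to $\pi-\theta_j<\pi$ as $\delta\downarrow0$. So $V_j$ is a convex subset of the Euclidean cone with apex $x_j$ and angle $2\pi+\theta_j-\beta_j$.

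In the plane of the collar, write $G(y_{j-1},y_j)=g_j'e_j'$ as before, and put

$$Q_j=\langle g_je_j-g_j'e_j',\delta v_j\rangle.$$

By (3.7) and (5.2), $Q_j>0$ for small $\delta$. Regard $e_j$ and $e_j'$ as directions at $x_j$ pointing into $S_{j+1}$. For $\varepsilon>0$, define convex functions on $V_j$ by

$$h_j=F_j+\varepsilon+g_jb_{e_j},\qquad h_j'=F_j+\varepsilon-Q_j+g_j'b_{e_j'}.$$

Both are affine near $y_j$, with gradients $-g_je_j$ and $-g_j'e_j'$. Moreover, $h_j'(y_j)=h_j(y_j)$ and $h_j'(x_j)<h_j(x_j)$.

We claim that $F_j+g_jb_{e_j}<F$ on $(T_j\cup T_{j+1})\setminus\{x_j\}$, viewed in the cone. On each triangle the left side is convex and the right side is affine, and they agree at $x_j$. It thus suffices to check $x_{j-1}$, $x_{j+1}$ and $p$. These points make the angles $\pi$, $\theta_j$ and $\theta_j+\chi_j$ with $e_j$. The three required inequalities are

$$g_j<\gamma_j,\qquad g_j\cos\theta_j\geqq g_j(1-r_j/2)>\gamma_{j+1},$$

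$$g_j\rho_j\cos(\theta_j+\chi_j)\geqq g_j(8\ell_{j+1}-\theta_j)>2g_{j+1}\ell_{j+1}\geqq F_j,$$

and they hold by Steps 1 and 2.

The claim does not involve $\delta$, and the collar lies within $O(\delta)$ of $Y$. We can therefore choose first $\varepsilon$ and then $\delta$ so small that $\max\{h_j,h_j'\}<F$ at distance $s$ from $x_j$, while $h_j>F$ at $x_j$ and $y_j$. Let $\hat F=\max\{F,h_j,h_j'\}$ on $V_j$, and $\hat F=F$ elsewhere. This function is locally convex, hence convex. Put

$$f=\max\{\hat F-F_n-\varepsilon,\,0\}.$$

Then $f$ is 1-Lipschitz, and $f(p)=f(x_n)=f(y_n)=0$, where the last equality uses $v_n\perp e_n$. Up to the constant $F_n+\varepsilon$, the functions $h_j$ and $h_j'$ support $f$ locally at $x_j$ and $y_j$, respectively.

Since $\angle_{x_j}(x_{j-1},e_j)=\pi$, the CAT(0) law of cosines gives $d(z,x_{j-1})\geqq r_j-b_{e_j}(z)$ near $x_j$. By the convexity of $\psi$,

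$$g_jb_{e_j}(z)+\psi(d(z,x_{j-1}))\geqq\psi(r_j).$$

So $x_j$ is a local, and hence global, minimizer of $f+\psi(d(\cdot,x_{j-1}))$. Similarly, the inequality $d(z,y_{j-1})\geqq d(y_j,y_{j-1})+\langle e_j',z-y_j\rangle$ near $y_j$ gives $Ry_{j-1}=y_j$. Therefore $Px_0=x_n$, $Py_0=y_n$, and

$$\frac{d(Px_0,Py_0)}{d(x_0,y_0)}=\frac{|v_n|}{|v_0|}\geqq\frac1\eta.$$

Finally, glue the spaces $X_\eta$ for $\eta=2^{-k}$, $k\geqq4$, at their points $p$. The result is a compact CAT(0) space of diameter less than $1$. The functions $f$ are nonnegative and vanish at $p$, so together they define a convex 1-Lipschitz function. The orbits above were identified by local minimality, so they remain orbits. Hence $P$ is not Lipschitz in any neighborhood of $p$. □

Theorems 4.1 and 5.3 give the first equivalence stated in Section 1, and Theorems 4.2 and 5.2 give the second.

**Corollary 5.4.** *Let $\psi(r)=r^2+r^q$ with $q>2$. Consider the statement that $P$ is locally Lipschitz for every proper lower semicontinuous convex function having a minimizer.*

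- *It holds on all admissible closed convex subsets of Hilbert spaces and of their unit spheres if and only if $q>9/4$.*
- *It holds on all admissible complete CAT(1) spaces if and only if $q>5/2$.*

*Proof.* Here $\sigma(r)=q(q-2)r^{q-2}/(2+qr^{q-2})$, which is increasing and comparable to $r^{q-2}$. Every point of an admissible space lies in some $U(p,\rho)$ with $\rho<\pi/2$. The first assertion thus follows from Theorems 4.2 and 5.2, and the second from Theorems 4.1 and 5.3. □
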